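\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Pure Hotelling games with many players in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pure Hotelling game each player chooses a location and receives the consumers who are nearest to it. Fournier proved that on a network with a positive Lipschitz density, approximate pure equilibria exist once there are enough players. We study Euclidean markets whose dimension $d$ exceeds an absolute constant. The consumers have any positive continuous density, either on a compact region with $C^1$ boundary, or on the whole space with Gaussian tails. We prove that for every large enough number of players there is a pure profile in which no player can multiply his payoff by more than $1+0.9^d$. The number of players needed depends on the market, but the error does not. In contrast, with normal consumers on the line and many players, no fixed factor below $\sqrt5-1$ can be achieved.
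\end{abstract}

\section{Introduction}

\subsection{Pure Hotelling games beyond dimension one}

When prices are fixed, the model of \citet{hotelling} describes retailers choosing a site, firms choosing a product, or candidates choosing a platform. Its pure equilibria are fragile: on a segment, an arbitrarily small slope in the density of consumers removes them for any number $n\ge3$ of players. \citet{fournier} proved this, and showed that they survive in an approximate form. On a network with a positive Lipschitz density, for every $\epsilon>0$ and every large $n$, there is a pure profile in which no player can multiply his payoff by more than $1+\epsilon$. The multiplicative notion is the relevant one, since the average market share is $1/n$.

That construction depends on the network being one-dimensional. Where the density is constant, a player earns the same amount anywhere between his two neighbors. But products have many characteristics and elections have many issues, and in several dimensions this indifference disappears. The classical results for bounded multidimensional markets are mostly negative, and they suggest that more dimensions bring more instability.

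We show that high dimension in fact stabilizes the game with many players. Let the dimension $d$ exceed an absolute constant. Let the density be positive and continuous, either on a compact region with $C^1$ boundary or on $\R^d$ with Gaussian tails. Then for every large $n$ there is a multiplicative $0.9^d$-equilibrium in pure strategies. No convexity or symmetry is assumed. The result covers every nondegenerate multivariate normal distribution, although on the line the normal distribution forces an error of about $23\%$ at least. We are not aware of an earlier construction of profiles with a small multiplicative error, for arbitrarily many players and a general density, in a Euclidean market of dimension greater than one.

The statement differs from Fournier's in one respect. Our error decreases with the dimension, and we do not show that it tends to zero with $n$ in a fixed market.

Subsection \ref{ss:lit} reviews related work and section \ref{s:model} defines the game. Section \ref{s:result} states the theorem, section \ref{s:ex} gives two counterexamples, and section \ref{s:proof} contains the proof.

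\subsection{Literature}\label{ss:lit}

We begin with large games on networks and on finite sets. With uniform consumers on a network, exact pure equilibria exist for large $n$ \citep{fs}. \citet{ns} and \citet{fhmt} study large games with finitely many relevant locations. \citet{op} study mixed equilibria on the segment and their limit for large $n$. \citet{bp} give algorithms for exact and additive approximate equilibria on the line.

In several dimensions, \citet{plott} showed that a majority equilibrium requires a strong symmetry of the electorate. \citet{cn} showed that under log-concavity no challenger wins more than about $64\%$ against the mean. \citet{el} conjectured that a disc has no pure equilibrium with $n\ge3$ players, and \citet{shaked} proved it for $n=3$. In the infinite plane with uniform consumers, the square and hexagonal lattices are equilibria \citep{aoyagi}.

Our method has three sources. First, games against a Poisson population go back to \citet{myerson}, and \citet{ab} study Hotelling games in which players choose Poisson intensities. Second, sampling a pure approximate equilibrium from a mixed one is the idea of \citet{kalai} and \citet{as}. Their theorems need each player to have a small influence on the others. This fails here, since a single rival can take half of a player's consumers. Third, the measure of a typical cell of a random Voronoi partition has a variance that is exponentially small in $d$ \citep{alish,dglw}. That fact concerns one cell in the interior of the market. We need to control all players and all deviations together, with $n\to\infty$ at fixed $d$, including near the boundary and in the tails.

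\section{The game $\HH(n,\Omega,f)$}\label{s:model}

\subsection{The market $(\Omega,f)$}

The market is a closed set $\Omega\subset\R^d$ with the Euclidean distance, and $f$ is a probability density on $\Omega$. We write $B(z,\rho)$ for the closed ball, which is empty if $\rho<0$. With $n$ players we count consumers with the measure
$$d\mu=nf(z)\,dz,$$
so that the average payoff is $1$. This normalization has no effect on multiplicative equilibria.

\subsection{The normal form of the game}

Each player $i\in\{1,\dots,n\}$ chooses $x_i\in\Omega$. Each consumer goes to a nearest player, and ties are split equally. The payoff $\pi_i(\boldsymbol x)$ is the $\mu$-mass that player $i$ receives. Writing $X_{-i}=\{x_j:j\ne i\}$, we have
$$\mu\{z:|z-y|<\dist(z,X_{-i})\}\le\pi_i(y,\boldsymbol x_{-i})\le\mu\{z:|z-y|\le\dist(z,X_{-i})\}.$$

\section{Existence of $\epsilon$-equilibrium in $\HH(n,\Omega,f)$}\label{s:result}

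\begin{definition}
A pure profile $\boldsymbol x$ is a multiplicative $\epsilon$-equilibrium if $\pi_i(y,\boldsymbol x_{-i})\le(1+\epsilon)\pi_i(\boldsymbol x)$ for every player $i$ and every $y\in\Omega$.
\end{definition}

We consider two classes of markets.

\medskip\noindent\textbf{(C1)}: $\Omega=\{g\ge0\}$ is compact, where $g\in C^1(\R^d)$ and $\nabla g\ne0$ on $\{g=0\}$. The density $f$ is positive and continuous on $\Omega$.

\medskip\noindent\textbf{(C2)}: $\Omega=\R^d$ and $f$ is positive and continuous. Its ratio to some nondegenerate normal density tends to a positive finite limit at infinity.

\begin{theorem}\label{thm}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $(\Omega,f)$ satisfy \textbf{(C1)} or \textbf{(C2)}, and set
$$\epsilon_d=d^{50}\left(\tfrac34\right)^{3d/8}\le0.9^d .$$
There is an integer $N(\Omega,f)$ such that for every $n\ge N(\Omega,f)$ the game $\HH(n,\Omega,f)$ has a multiplicative $\epsilon_d$-equilibrium in pure strategies.

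More precisely, there is a profile of $n$ distinct locations in which every player earns at least $1-\epsilon_d/3$ and no deviation earns more than $1+\epsilon_d/3$.
\end{theorem}

\begin{remark}
The constant $d_0$ is large and the factor $d^{50}$ is not optimized. The theorem says nothing about the plane, and in particular about the conjecture of Eaton and Lipsey. The bound $N(\Omega,f)$ comes from a compactness argument and is not explicit.
\end{remark}

\begin{proof}[Sketch of the proof]
When $n$ is large, a player sees around him a uniform space, a uniform half-space, or an exponential tail. In subsection \ref{ss:flat} we solve the game against a Poisson population in these three flat markets. The solution is not explicit, but it is invariant in $d-1$ directions. The sharp form of Young's inequality then shows that rivals with a noticeable influence on a given location are exponentially rare.

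In subsection \ref{ss:glue} we bend the flat solution along the boundary, or along the tails, of the real market. It fits with the interior because the solution in the uniform space is unique.

In subsection \ref{ss:pure} we draw a Poisson sample and delete the pairs that are too close. The Lov\'asz local lemma gives an outcome that is good at all locations together, and from which exactly $n$ points can be kept.
\end{proof}

\section{A few counterexamples}\label{s:ex}

The first example shows that under \textbf{(C2)} a small error cannot be obtained on the line, however many players there are.

\begin{proposition}
Let $f$ be a normal density on $\R$ and let $0\le\epsilon<\sqrt5-2$. For $n$ large, $\HH(n,\R,f)$ has no multiplicative $\epsilon$-equilibrium in pure strategies.
\end{proposition}

\begin{proof}
Put $K=1+\epsilon<\sqrt5-1$. Measure payoffs as market shares, and let $F$ be the distribution function. Suppose that equilibria exist for arbitrarily large $n$.

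Any player can move just beside an occupied location and take the consumers that it serves on that side. So each such half-cell has mass at most $K$ times any player's payoff, and hence at most $K/n$. The three leftmost occupied locations $x_1<x_2<x_3$ therefore exist and tend to $-\infty$. Let $c_j=(x_j+x_{j+1})/2$, $\alpha=F(x_1)$ and $s=F(c_1)/\alpha$.

We have $|(\log F)''|\le1$, and $(\log F)'\to\infty$ at $-\infty$. So if $F$ changes by a bounded factor on an interval of the left tail, the interval has length $o(1)$, and $\log F$ is affine up to $o(1)$ on any interval of comparable length.

Suppose that $x_1$ is shared. Its players earn at most $\alpha s/2$, so $1\le Ks/2$ and $s-1\le Ks/2$. Thus $s$ is bounded and the left half-cell of $x_2$ has mass $\alpha(s^2-s+o(1))$. This gives $2/K\le s\le1+K/2+o(1)$, which contradicts $K^2+2K<4$.

So the player at $x_1$ is alone. He can move next to $x_2$, whence $F(x_2)\le KF(c_1)$ and $s\le K+o(1)$. Let $\pi$ be the payoff at $x_2$. We must have $\alpha\le K\pi$.

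If $x_2$ is shared, then $2\pi\le\alpha(K^2-K+o(1))+K\pi$, so $K\pi<\alpha/2$. If not, $s'=F(c_2)/F(x_2)$ is bounded, because $F(c_2)-F(x_2)\le KF(c_1)$. Moving next to $x_3$ translates the cell of $x_2$ by $c_2-x_2$ and yields $s'\pi+o(\alpha)$. Hence $s'\le K+o(1)$, and
$$K\pi=K\alpha(s^2s'-s+o(1))\le\alpha(K^4-K^2+o(1))<0.9\,\alpha .$$
Both cases contradict $\alpha\le K\pi$.
\end{proof}

The constructions on networks space most players regularly. In high dimension the obvious analogue fails by an exponential factor, even with uniform consumers and no boundary.

\begin{proposition}
Let consumers have density $1$ on $\R^d$, and place one player at each point of a unit cubic grid, so that each earns $1$. For $d$ large, moving to the center of a cube earns at least $1.1^d$.
\end{proposition}

\begin{proof}
Take the grid $(\mathbb Z+\frac12)^d$. The origin attracts every $z\in[-1,1]^d$ with $\sum|z_j|<d/4$. Draw the $z_j$ independently from the symmetric triangular density on $[-0.7,0.7]$. It has $\mathbb E|z_j|<1/4$ and entropy $\frac12+\log0.7>0.14$. By the law of large numbers, with probability at least $1/2$ the point $z$ is attracted and the joint density at $z$ is at most $e^{-0.14d}$. So the attracted volume is at least $e^{0.14d}/2$.
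\end{proof}

\section{Proof of Theorem \ref{thm}}\label{s:proof}

Throughout, $d$ is fixed and larger than an absolute constant. Inequalities between explicit functions of $d$ are claimed only for such $d$. Set
$$b=\left(\tfrac34\right)^{3d/8},\qquad M=d^4,\qquad A=d^7 .$$

Write the density of $\mu$ as $\ell(z)^{-d}$, so that $\ell$ is the local unit of length, and put $\sigma=e^{-d}\ell$. Let $\lambda$ be a locally finite measure on $\Omega$, of total mass greater than $M$, that gives no mass to spheres. Put $\Lambda_z(\rho)=\lambda(B(z,\rho))$. Against a Poisson process of rivals with intensity $\lambda$, the expected payoff at $y$ is
$$u(y)=\int_\Omega e^{-\Lambda_z(|z-y|)}\,d\mu(z).$$

Let $r(z)$ be the least radius with $\Lambda_z(r(z))=M$. The function $r$ is $1$-Lipschitz. Given a closed set $Z\subset\Omega$, called the core, define
\begin{align*}
B_z&=\Omega\cap B(z,r(z)),& B_z^+&=\Omega\cap B(z,r(z)+\sigma(z)),\\
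C_y&=\{z\in Z:|z-y|\le r(z)\},& S_y&=\{z\in Z:\big||z-y|-r(z)\big|\le\sigma(z)\},\\
k(y,p)&=\mu(C_y\cap C_p),& u^\pm(y)&=\int_{C_y}e^{-\Lambda_z(|z-y|\mp\sigma(z))}\,d\mu(z).
\end{align*}
Thus $C_y$ holds the potential consumers of $y$, and $k(y,p)$ measures the influence on $y$ of a rival at $p$. We shall construct $\lambda$ and $Z$ with the following properties.

\begin{itemize}
\item[(P1)] For $z\in Z$ we have $r(z)+\sigma(z)\le d\,\ell(z)$, and $|\log(\ell(x)/\ell(z))|\le3d$ for all $x\in B_z^+$.
\item[(P2)] For $y\in\Omega$ we have $\mu(C_y)\le A$, $\mu(S_y)\le b$ and $\int k(y,p)^3\,d\lambda(p)\le A^4b^4$.
\item[(P3)] $u^+-1\le b$ on $\Omega$, and $1-u^-\le b$ on $\supp\lambda$.
\item[(P4)] For $y\in\Omega$ we have $\mu\{z\in\Omega\setminus Z:|z-y|\le\varrho(z)\}\le b$, where $\varrho(z)=\inf_{z'\in Z}\big(|z-z'|+d\,\ell(z')\big)$.
\item[(P5)] $Z$ is compact and $|\lambda(\Omega)-n|\le bn$.
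\end{itemize}

The \emph{view from $x$} is the image of all these objects under $z\mapsto(z-x)/\ell(x)$. Properties (P1)--(P3) are invariant under similarities, so they can be checked in any view.

\subsection{The equilibrium against a Poisson population in flat markets}\label{ss:flat}

A \emph{flat market} is a set $\Omega=J\times\R^{d-1}$ on which $\mu$ has a density $m(t)$ that depends only on the first coordinate $t$, called the height. We use three of them:
\begin{center}
\begin{tabular}{llll}
uniform: & $J=\R$, & $m=1$, & $Z=\Omega$;\\
half-space: & $J=[0,\infty)$, & $m=1$, & $Z=\Omega$;\\
exponential: & $J=\R$, & $m(t)=e^t$, & $Z=\{t\ge-d^2\}$.
\end{tabular}
\end{center}
We take $\lambda=\nu\otimes\mathrm{Leb}$, where $\nu$ is a nonzero locally finite measure on $J$. Then $\ell,\sigma,\Lambda,r$ and $u$ depend only on the height, and we write them as functions of it.

\begin{definition}
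The measure $\nu$ is balanced if $u\le1$ on $J$ and $u=1$ on $\supp\nu$.
\end{definition}

We record three facts. Let $\omega$ be the volume of the unit ball of $\R^{d-1}$. First,
\begin{equation}\label{e:Lam}
\Lambda_t(\rho)=\omega\int\big(\rho^2-(s-t)^2\big)_+^{(d-1)/2}\,d\nu(s)\qquad(\rho\ge0).
\end{equation}
So $\Lambda$ is continuous, and $\Lambda_t(\rho)/\rho^{d-1}$ is nondecreasing in $\rho$.

Second, let $u_I$ be the part of $u$ that comes from consumers with height in $I$. For each $z$ we have $\int e^{-\Lambda_z(|z-p|)}d\lambda(p)=\int_0^\infty e^{-v}dv=1$. Fubini's theorem and horizontal invariance give
\begin{equation}\label{e:mass}
\int u_I\,d\nu=\int_I m(t)\,dt .
\end{equation}

Third, for $T\ge1$ and $y$ of height $s$, let $E_T=\{t\in J:|t-s|\le T\ell(t)\}$. Then
\begin{equation}\label{e:W}
\mu\{z:|z-y|\le T\ell(z)\}\le\int_{E_T}m(t)\,\omega\,(T\ell(t))^{d-1}\,dt\le2d\,\omega T^d .
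\end{equation}
This is clear if $m=1$. In the exponential market the integrand is $\omega T^{d-1}e^{t/d}$. The heights $t\le d\log T$ contribute at most $d\,\omega T^d$. The other heights of $E_T$ satisfy $|t-s|\le1$, hence $\frac12\le\ell(t)/\ell(s)\le2$, and they contribute at most $8\omega T^d$.

Define $R_0$ and $R$ by $\omega R_0^d=100d$ and $R=(2M)^{1/(d-1)}R_0$. By Stirling's formula, $1\le R_0\le R\le\sqrt d$.

\begin{lemma}\label{l:apriori}
If $\nu$ is balanced and $t\in J$, then $\Lambda_t(\rho)\ge\big(\rho/(R_0\ell(t))\big)^{d-1}$ for all $\rho\ge R_0\ell(t)$. In particular $r+\sigma\le R\ell$.
\end{lemma}

\begin{proof}
By monotonicity it suffices to treat $\rho=R_0\ell(t)$. Suppose that $\Lambda_t(\rho)<1$. Take an interval $I\subset J$ of length $\rho/d$, with endpoint $t$, on which $m\ge m(t)/2$. Let $y=(t,0)$. If $z=(t',\xi)$ with $t'\in I$ and $|\xi|\le(1-2/d)\rho$, then $|z-y|\le\rho-|t'-t|$. Hence $\Lambda_{t'}(|z-y|)\le\Lambda_t(\rho)<1$, and
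$$u(t)\ge\frac1e\cdot\frac{m(t)}2\cdot\frac\rho d\cdot\omega\Big(1-\frac2d\Big)^{d-1}\rho^{d-1}=\frac{50}e\Big(1-\frac2d\Big)^{d-1}>1 .$$
This contradicts $u\le1$. Finally, $r\le M^{1/(d-1)}R_0\ell\le(R-e^{-d})\ell$.
\end{proof}

The definition of a balanced measure, and \eqref{e:Lam} and \eqref{e:mass}, make sense for any interval $J$ and positive density $m$. We use this in the next two lemmas.

\begin{lemma}\label{l:limit}
Let $\nu_j$ be balanced for $(J_j,m_j)$. Suppose that the intervals $J_j\subset J$ eventually contain each compact subset of $J$, and that $m_j\to m$ locally uniformly. Suppose also that the part of $u_j(y)$ coming from consumers with $|z-y|>D$ tends to $0$, locally uniformly in $y$, as $j\to\infty$ and then $D\to\infty$. Then a subsequence of $\nu_j$ converges vaguely to a balanced measure for $(J,m)$.
\end{lemma}

\begin{proof}
Let $I$ be compact and let $I'$ be a large enough bounded neighborhood of it. For large $j$, the consumers with height in $I'$ give at least $1/2$ to each point of $I\cap\supp\nu_j$. By \eqref{e:mass}, $\nu_j(I)$ is bounded. So a subsequence converges vaguely to some $\nu$.

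By \eqref{e:Lam} the functions $\Lambda$ converge locally uniformly. By the last hypothesis, so do the functions $u$. Hence $u\le1$, which forces $\nu\ne0$. Each point of $\supp\nu$ is a limit of points of $\supp\nu_j$, so $u=1$ there.
\end{proof}

\begin{lemma}\label{l:exist}
The half-space and the exponential market have a balanced measure.
\end{lemma}

\begin{proof}
Restrict consumers and players to the heights in $J_L=J\cap[-L,L]$, with $L\ge2$. The measures on $J_L$ of total mass $\int_{J_L}m$ form a convex and weakly compact set. By \eqref{e:Lam} and dominated convergence, $u(s)$ is jointly continuous in $(\nu,s)$. The Kakutani--Fan--Glicksberg theorem gives a measure $\nu_L$ that is carried by the maximizers of its own function $u$. By \eqref{e:mass} the maximum is $1$, so $\nu_L$ is balanced.

The proof of Lemma \ref{l:apriori} applies to $\nu_L$ at every $t\in[0,L]$, since there $\rho/d\le1/2$. For $t<0$ we have $\Lambda_t(R_0+|t|)\ge\Lambda_0(R_0)\ge1$. So, with $t^-=\max(-t,0)$,
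$$m(t)\,e^{-\Lambda_t(\rho)}\le m(t)\exp\Big(1-\Big(\frac{\rho}{R_0+t^-}\Big)^{d-1}\Big).$$
With $\rho=|z-y|$, the right side is integrable in $z$ and does not depend on $L$. Lemma \ref{l:limit} therefore applies as $L\to\infty$.
\end{proof}

The next lemma says that the effect of the boundary, or of the tail, dies out in the interior.

\begin{lemma}\label{l:unique}
Lebesgue measure is the only balanced measure of the uniform market. If $\nu$ is balanced in one of the other two flat markets, then the view of $\lambda$ from height $s$ converges vaguely to Lebesgue measure as $s\to+\infty$.
\end{lemma}

\begin{proof}
Let $V(\rho)$ be the volume of a ball of radius $\rho$ in $\R^d$. Lebesgue measure is balanced because $\int e^{-V}dV=1$.

Let $\nu$ be balanced in the uniform market. Lemma \ref{l:apriori} and \eqref{e:mass} give $\sup_s\nu([s,s+1])<\infty$, as in the proof of Lemma \ref{l:limit}. For $z=(t,0)$ define a signed measure on heights by
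$$\kappa(t,I)=\int_{I\times\R^{d-1}}e^{-\Lambda_t(|z-p|)}\,dp+\int_{I\times\R^{d-1}}\big(e^{-V(|z-p|)}-e^{-\Lambda_t(|z-p|)}\big)\,d\lambda(p).$$
Its total variation outside $[t-D,t+D]$ is $O(e^{-D})$, uniformly in $t$. For a bounded interval $I$, balance gives
$$\int_\R\kappa(t,I)\,dt=\int_Iu(s)\,ds+\nu(I)-\int_Iu\,d\nu\le|I| .$$
On the other hand, an integration by parts gives $\int e^{-V}d\Lambda_t=\int\Lambda_te^{-V}dV$. So $\kappa(t,\R)=1+Q(t)$, where
$$Q(t)=\int_0^\infty\Big(e^{-(\Lambda_t-V)}-1+(\Lambda_t-V)\Big)e^{-V}\,dV .$$
We have $Q(t)\ge0$, with equality only if $\Lambda_t=V$. If $Q=0$ almost everywhere, then by continuity $\lambda$ gives every ball its volume, and so $\lambda$ is Lebesgue measure.

Consider the net flow through height $s$,
$$\Phi(s)=\int_{t<s}\kappa(t,[s,\infty))\,dt-\int_{t\ge s}\kappa(t,(-\infty,s))\,dt .$$
It is bounded. For $I=[s_1,s_2)$,
\begin{equation}\label{e:flux}
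\int_IQ(t)\,dt\le\int_I\kappa(t,\R)\,dt-\int_\R\kappa(t,I)\,dt=\Phi(s_2)-\Phi(s_1).
\end{equation}
Hence $Q$ is integrable on $\R$. By Fatou's lemma, any vague limit of translates of $\nu$ towards $\pm\infty$ has $Q=0$ almost everywhere, and so is Lebesgue measure. Along these translates the second term of $\kappa$ tends to zero. The first tends to a kernel that is symmetric in the two heights. So $\Phi(s)\to0$ as $s\to\pm\infty$. Now \eqref{e:flux} gives $Q=0$ almost everywhere, which proves the first claim.

For the second claim, take heights $s_j\to+\infty$. In the views from $s_j$ the density of consumers tends to $1$ locally uniformly. By the first claim, it suffices to check the last hypothesis of Lemma \ref{l:limit}. Let $y$ have height $s$ and let $T\ge R_0$. By Lemma \ref{l:apriori} and \eqref{e:W}, the consumers with $|z-y|>T\ell(z)$ contribute at most
$$\sum_{i\ge0}2d\,\omega\,(2^{i+1}T)^d\exp\big(-(2^iT/R_0)^{d-1}\big),$$
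which tends to $0$ as $T\to\infty$. The others satisfy $|z-y|\le2T\ell(s)$, except possibly, in the exponential market, those of height $t<s-1$. These have $t\le d\log T$ and $s-t\le Te^{-t/d}$. Their mass tends to $0$ as $s\to\infty$, by dominated convergence in the integral of \eqref{e:W}.
\end{proof}

The exponential gain in the dimension comes from the sharp Young inequality of \citet{beckner} and \citet{bl}. For functions on $\R^{d-1}$ it states that
\begin{equation}\label{e:young}
\|h_1*h_2\|_3\le\big(\sqrt3/2\big)^{d-1}\|h_1\|_{3/2}\|h_2\|_{3/2}.
\end{equation}

\begin{proposition}\label{p:flat}
In each of the three flat markets, a balanced measure satisfies (P1)--(P3), even with all the right-hand sides multiplied by $2/3$. In the exponential market, $\supp\nu\subset[-3d^2,\infty)$.
\end{proposition}

\begin{proof}
\underline{Proof of (P1).} We have $r+\sigma\le\sqrt d\,\ell$, and $\ell$ is constant when $m=1$. In the exponential market $r(t)\le\sqrt d+t^-$, since $r$ is $1$-Lipschitz. On $Z$ this gives $r+\sigma\le2d^2$, so $|\log(\ell(x)/\ell(z))|\le2d$ on $B_z^+$.

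\underline{Proof of (P2).} Let $y=(s,0)$ and $w(t)=\omega(R\ell(t))^{d-1}$. The points of $C_y\cup S_y$ satisfy $|z-y|\le R\ell(z)$, so their heights lie in $E_R$. By \eqref{e:W},
$$\mu(C_y)\le\int_{E_R}m\,w\le W:=2d\,\omega R^d\le600\,d^6\le A/2 .$$
The slice of $B(y,\rho)$ at height $t$ has a volume whose derivative in $\rho$ is at most $d\,\omega\rho^{d-2}$. So, for any number $\rho$,
\begin{equation}\label{e:shell}
\mathrm{vol}_{d-1}\big\{z\text{ of height }t:\ |z-y|\le R\ell(t),\ \big||z-y|-\rho\big|\le\sigma(t)\big\}\le2d\,e^{-d}w(t).
\end{equation}
Taking $\rho=r(t)$ gives $\mu(S_y)\le2d\,e^{-d}W\le b/4$.

Let $D(t,s)\subset\R^{d-1}$ be the ball $\{\xi:|\xi|^2\le r(t)^2-(t-s)^2\}$. Its volume satisfies $|D(t,s)|\le w(t)$, and $\int|D(t,s')|\,d\nu(s')=M$. Put $h_{t,s'}=\mathbf 1_{D(t,s)}*\mathbf 1_{D(t,s')}$. For $p=(s',\xi)$, H\"older's inequality gives
$$k(y,p)^3\le\Big(\int_{E_R}m(t)\,h_{t,s'}(\xi)\,dt\Big)^3\le W^2\int_{E_R}m(t)\,\frac{h_{t,s'}(\xi)^3}{w(t)^2}\,dt .$$
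By \eqref{e:young},
$$\int h_{t,s'}^3\,d\xi\le\left(\tfrac34\right)^{3(d-1)/2}|D(t,s)|^2|D(t,s')|^2\le2b^4w(t)^3|D(t,s')| .$$
Integrating in $s'$, we obtain $\int k(y,p)^3d\lambda(p)\le2MW^3b^4\le A^4b^4/2$.

\underline{Proof of (P3).} Let $\rho_t$ be a random variable with $\mathbb P(\rho_t>\rho)=e^{-\Lambda_t(\rho)}$. For $z$ of height $t$, the integrand of $u^+(y)-u^-(y)$ is at most $\mathbb P\big(\big||z-y|-\rho_t\big|\le\sigma(t)\big)$. So \eqref{e:shell} and Fubini's theorem give $u^+-u^-\le b/4$. The contribution of $C_y$ to $u(y)$ lies between $u^-(y)$ and $u^+(y)$. It remains to show that the other consumers contribute at most $2e^{-d}\le b/4$.

If $|z-y|>r(z)$, then $\Lambda_z(|z-y|)\ge M(|z-y|/r(z))^{d-1}$. By \eqref{e:W} these consumers contribute at most
$$\sum_{i\ge0}2^{(i+1)d}\,W\exp\big(-M2^{i(d-1)}\big)\le e^{-d}.$$
In the exponential market there are also the heights $t<-d^2$. There $r(t)\le2|t|$, and
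$$\int_{\R^{d-1}} e^{-\Lambda_t(|\xi|)}d\xi\le2\omega\,r(t)^{d-1}\le(2|t|)^d .$$
They contribute at most $\int_{d^2}^\infty e^{-\tau}(2\tau)^d\,d\tau\le e^{-d}$.

Finally, if $s\in\supp\nu$ then $C_y\ne\emptyset$. In the exponential market $r\le2d^2$ on $Z$, so $s\ge-3d^2$.
\end{proof}

\subsection{The approximation of the market by flat markets}\label{ss:glue}

We return to $(\Omega,f)$, with $d\mu_n=nf\,dz$ and $\ell_n=(nf)^{-1/d}$. We attach to it a flat market $(J,m)$, a height function $H_n$, and an inward direction at each point. The symbol $\ell(t)$ keeps its meaning $m(t)^{-1/d}$.

Under \textbf{(C1)} the flat market is the half-space and the inward direction is that of $\nabla g$. We set $H_n=n^{1/d}\,v\,g$, where $v$ is a positive continuous function on $\R^d$ that equals $f^{1/d}/|\nabla g|$ on $\partial\Omega$.

Under \textbf{(C2)} we may translate the market so that $f=c\,\psi\,e^{-q}$. Here $c>0$, $q$ is a positive definite quadratic form, and $\psi$ is positive, continuous and tends to $1$ at infinity. The flat market is the exponential one and the inward direction is that of $-\nabla q$. With $\gamma=|\nabla q|$ we set $H_n=\log(nc)-q-d\log\gamma$, and $H_n(0)=+\infty$. Then
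\begin{equation}\label{e:gauss}
\ell_n\gamma=\psi^{-1/d}e^{-H_n/d}.
\end{equation}

In both cases the core is the compact set $Z_n=\{x\in\Omega:H_n(x)\ge-d^2\}$. We rotate the view from $x$ so that the inward direction at $x$, if it is defined, becomes the first axis.

\begin{lemma}\label{l:chart}
Let $x_n\in\Omega$ satisfy $H_n(x_n)\to t\in(-\infty,+\infty]$ along some sequence $n\to\infty$. Denote by $\xi$ the coordinate in the view from $x_n$.
\begin{itemize}
\item If $t$ is finite, then $H_n\to t+\ell(t)\xi_1$, and the domain and the density of consumers converge to those of the flat market viewed from height $t$.
\item If $t=+\infty$, then $H_n\to+\infty$, the domain converges to $\R^d$ and the density converges to $1$.
\end{itemize}
The functions converge uniformly on bounded parts of their domains.
\end{lemma}

\begin{proof}
Under \textbf{(C1)} we have $\ell_n\to0$ uniformly and $f$ is uniformly continuous. In the view, $n^{1/d}g$ equals
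$$n^{1/d}g(x_n)+f(x_n)^{-1/d}|\nabla g(x_n)|\,\xi_1+o(1).$$
If $t$ is finite then $x_n$ approaches $\partial\Omega$. The claims follow from the choice of $v$ and from $\Omega=\{H_n\ge0\}$.

Under \textbf{(C2)} we have $\ell_n(x_n)\to0$. This is clear if $x_n$ is bounded, and it follows from \eqref{e:gauss} if $|x_n|\to\infty$. So in the view the logarithm of the density is $(\ell_n\gamma)(x_n)\,\xi_1+o(1)$, and $\gamma=\gamma(x_n)+o(1)$. If $t$ is finite, then $|x_n|\to\infty$, $\gamma(x_n)\to\infty$ and $(\ell_n\gamma)(x_n)\to e^{-t/d}$, which gives the first claim. If $t=+\infty$, then $\ell_n\gamma\to0$ on bounded parts of the view, and \eqref{e:gauss} gives the second.
\end{proof}

Fix a balanced measure $\nu$ of the flat market, given by Lemma \ref{l:exist}. The view of any flat object from height $+\infty$ will mean the uniform market with Lebesgue measure.

\begin{lemma}\label{l:glue}
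There are absolutely continuous measures $\lambda_n$ on $\Omega$ with the following properties.
\begin{itemize}
\item[(a)] $\lambda_n(\Omega)/n\to1$, and $H_n\ge-3d^2-1$ on $\supp\lambda_n$.
\item[(b)] In the setting of Lemma \ref{l:chart}, the view of $\lambda_n$ from $x_n$ converges vaguely to the view of $\nu\otimes\mathrm{Leb}$ from height $t$.
\item[(c)] If moreover $x_n\in\supp\lambda_n$, then $t\in\supp\nu\cup\{+\infty\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j>3d^2$, cut $J\cap[-j,j)$ into finitely many half-open intervals $I$ of length at most $e^{-j}$. Define the step function $\varphi_j$ to be $\nu(I)/\int_Im$ on each $I$, $0$ below $-j$, and $1$ on $[j,+\infty]$. Put $d\nu_j=\varphi_jm\,dt$ and $d\lambda_{n,j}=\varphi_j(H_n)\,d\mu_n$.

We claim that if $t_j\to t\in(-\infty,+\infty]$, then the view of $\nu_j\otimes\mathrm{Leb}$ from $t_j$ converges to that of $\nu\otimes\mathrm{Leb}$ from $t$. This is clear for finite $t$. For $t=+\infty$, the views associated with $\nu$ and with $m\,dt$ both tend to Lebesgue measure, by Lemma \ref{l:unique}. So does the view associated with the measure that equals $\nu$ below $j$ and $m\,dt$ from $j$ on. We obtain $\nu_j$ from that measure by moving mass by at most $e^{-j}$, at heights where $\ell\ge e^{-j/d}$. This does not change the limit.

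Now fix $j$ and a metric for vague convergence. For $x\in\Omega$ with $H_n(x)\ge-j$, consider the distance between the view of $\lambda_{n,j}$ from $x$ and the view of $\nu_j\otimes\mathrm{Leb}$ from $H_n(x)$. Its supremum over $x$ tends to $0$ as $n\to\infty$. Indeed, along any sequence with $H_n(x_n)\to t$, the two densities are locally bounded and, by Lemma \ref{l:chart}, have the same limit almost everywhere. Also $\lambda_{n,j}(\Omega)/n=\int\varphi_j(H_n)f\to1$, by dominated convergence.

Take $\lambda_n=\lambda_{n,j(n)}$, where $j(n)\to\infty$ slowly enough for these two limits to persist. This gives (b) and the first half of (a). On $\supp\lambda_n$, the function $H_n$ is either at least $j(n)$ or within $e^{-j(n)}$ of $\supp\nu$. This gives the rest.
\end{proof}

\begin{proposition}\label{p:real}
For all large $n$, the measures $\mu_n,\lambda_n$ and the core $Z_n$ satisfy (P1)--(P5).
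\end{proposition}

\begin{proof}
Property (P5) follows from Lemma \ref{l:glue}(a). Property (P4) is empty under \textbf{(C1)}, where $Z_n=\Omega$. Under \textbf{(C2)} it is Lemma \ref{l:far} in the Annex.

Consider views from points $x_n$ with $H_n(x_n)$ bounded below. By Lemmas \ref{l:chart} and \ref{l:glue}, a subsequence converges to a view of a flat market with a balanced measure. In that limit, spheres have no mass and $\Lambda_z$ is strictly increasing where it is positive. So $\Lambda$ and $r$ converge locally uniformly, as do $\ell$ and $\sigma$. The indicator of the core converges almost everywhere.

If (P1) failed at points $z_n\in Z_n$ for infinitely many $n$, the limit of the views from $z_n$ would contradict Proposition \ref{p:flat}. So (P1) holds for large $n$.

Suppose that (P2) or (P3) fails at points $y_n$ for infinitely many $n$. If the condition on $u^-$ fails, take the view from $y_n$. By Lemma \ref{l:glue}, the limit of $y_n$ lies in the support of the limit intensity. Otherwise $C_{y_n}\cup S_{y_n}$ is not empty, and we take the view from one of its points. By (P1), a fixed bounded part of the view contains $y_n$, the set $C_{y_n}\cup S_{y_n}$, and the balls $B_z^+$ of the points of that set. Pass to a subsequence with $y_n\to y$.

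In a flat market $r$ and $\sigma$ depend only on the height. So the sets $\{z:|z-p|=r(z)+c\,\sigma(z)\}$, for fixed $p$ and $c$, are Lebesgue null. By bounded convergence, $\mu(C_{y_n})$, $\mu(S_{y_n})$ and $u^\pm(y_n)$ tend to their flat values. Likewise $k(y_n,p_n)\to k(y,p)$ whenever $p_n\to p$. Thus $k(y_n,\cdot)$ converges uniformly to a continuous function, with bounded supports, and $\int k^3d\lambda$ converges too. This contradicts Proposition \ref{p:flat}.
\end{proof}

\subsection{$\epsilon$-equilibrium in the general game}\label{ss:pure}

Put $\delta=A^7b=d^{49}b$.

\begin{proposition}\label{p:pure}
Suppose that (P1)--(P5) hold and that $n$ exceeds a bound depending only on $d$. Then there is a profile of $n$ distinct locations in which every player earns at least $1-4\delta$ and no deviation earns more than $1+4\delta$.
\end{proposition}

\begin{proof}
\textbf{First step: the random construction.} Put $\beta=A^4b$ and $\theta=12\beta$. We have $\int k(y,p)\,d\lambda(p)=M\mu(C_y)$. So (P2), with the inequalities of Markov and Cauchy--Schwarz, gives for every $y\in\Omega$
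\begin{equation}\label{e:k}
\lambda\{p:k(y,p)>b\}\le\beta,\qquad\int k(y,\cdot)\,d\lambda\le MA,\qquad\int k(y,\cdot)^2\,d\lambda\le A^3b^2 .
\end{equation}
Let $\Pi_0$ and $\Pi_1$ be independent Poisson processes with intensities $(1-\theta)\lambda$ and $2\theta\lambda$, and let $\Pi=\Pi_0\cup\Pi_1$. The points of $\Pi_1$ will serve to adjust the number of players. A \emph{conflict} is a pair of distinct points $p,p'\in\Pi$ with $k(p,p')>b$.

The set $Z^+=\bigcup_{z\in Z}B_z^+$ is compact. It contains $Z$, and by (P3) it contains $\supp\lambda$. In each of these three sets $K$, choose a maximal subset $\NN(K)$ whose distinct points satisfy $|a-a'|\ge e^{-5d}\min(\ell(a),\ell(a'))$. It is finite. Each $y\in K$ has a \emph{representative} $a\in\NN(K)$ with $|y-a|\le e^{-5d}\min(\ell(y),\ell(a))$. By (P1),
\begin{equation}\label{e:rep}
|y-a|\le\sigma(z)/4\quad\text{whenever $z\in Z$ and $B_z^+$ contains $y$ or $a$.}
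\end{equation}

For a finite set $Y$ define
$$F_a^\pm(Y)=\mu\big\{z\in C_a:\text{ no }p\in Y\cap B_z\text{ has }|z-p|\le|z-a|\mp\sigma(z)\big\}.$$
Adding a point $p$ to $Y$ lowers $F_a^\pm$ by an amount between $0$ and $k(a,p)$. Let $T_a=\{p:k(a,p)>2b\}$, so that $\lambda(T_a)\le\beta$. Since $\lambda(B_z)=M$, property (P3) gives
\begin{align*}
\mathbb E\,F_a^+(\Pi_0\setminus T_a)&\le e^{\theta M+\beta}\,u^+(a)\le1+\delta&&(a\in\Omega),\\
\mathbb E\,F_a^-(\Pi\setminus T_a)&\ge e^{-\theta M}\,u^-(a)\ge1-\delta&&(a\in\supp\lambda).
\end{align*}

\textbf{Second step: the bad events.} We consider the following events.
\begin{itemize}
\item[(E1)] For $a\in\NN(Z^+)$: $F_a^+(\Pi_0\setminus T_a)\ge1+2\delta$.
\item[(E2)] For $a\in\NN(\supp\lambda)$: $F_a^-(\Pi\setminus T_a)\le1-2\delta$.
\item[(E3)] For $a\in\NN(Z^+)$: there is a family of disjoint conflicts whose points $p$ outside $T_a$ satisfy $\sum_pk(a,p)\ge\delta$.
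\item[(E4)] For $a\in\NN(Z)$: the ball $B_a$ contains fewer than $M/2$ points of $\Pi_0$, or it meets at least $M/8$ disjoint conflicts.
\end{itemize}
We bound their probabilities with \eqref{e:k} and Lemma \ref{l:tails} in the Annex. For (E1) and (E2), part (i) with $c=2b$ gives $\exp(-A^7/2+A^3)$. For (E3), each conflict has weight at most $c=4b$, and the expected total weight is at most $2\beta MA\le A^6b$. So part (ii) gives $\exp(-A^7/4+A^6)$. For (E4), the expected number of conflicts meeting $B_a$ is at most $2M\beta\le1$. Chernoff's bound and part (ii) with $c=1$ give $e^{-M/10}+e^{2-M/8}$. Hence each bad event has probability at most $e^{-d^3}$.

Call two points \emph{adjacent} if they lie in a common ball $B_z^+$ with $z\in Z$. Let $U_a$ be the set of points at most two adjacency steps from $a$. An event attached to $a$ depends only on the two processes inside $U_a$.

If $U_a$ meets $U_{a'}$, then (P1) gives $|a-a'|\le e^{25d}\ell(a)$ and $\ell(a')\ge e^{-24d}\ell(a)$. Within one net, such points $a'$ are at least $e^{-29d}\ell(a)$ apart. By comparison of volumes, $U_a$ meets the sets of at most $\Delta=e^{60d^2}$ bad events. In particular each point lies in at most $\Delta$ of these sets. Each $U_a$ contains some $B_z$, so there are at most $\Delta\lambda(\Omega)/M\le\Delta n$ bad events.

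We use the local lemma in the following form \citep[Lemma 5.1.1]{alon}. Suppose that each of $L$ events is mutually independent of all but at most $\Delta$ of the others, and has probability at most $\eta(1-\eta)^\Delta$, where $0<\eta<1$. Then none of them occurs with probability at least $(1-\eta)^L$. With $\eta=2e^{-d^3}$ we obtain
\begin{equation}\label{e:lll}
\mathbb P(\text{no bad event})\ge\exp\big(-e^{-d^2}n\big).
\end{equation}

\textbf{Third step: exactly $n$ players.} By (P5) we have $\mathbb E|\Pi_0|\le(1-10\beta)n$ and $(1+10\beta)n\le\mathbb E|\Pi|\le2n$. The expected number of conflicts is at most $\beta n$. By Chernoff's bound and Lemma \ref{l:tails}(ii), each of the three events
$$|\Pi_0|>n,\qquad|\Pi|<(1+8\beta)n,\qquad\text{there are at least $4\beta n$ disjoint conflicts}$$
has probability at most $e^{-\beta^2n}$. Since $\beta^2>e^{-d^2}$, their total probability is smaller than the bound in \eqref{e:lll} when $n$ is large. So we can fix an outcome, with $\Pi\subset\supp\lambda$, in which none of them and no bad event occurs.

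Let $D$ be the set of points of a maximal family of disjoint conflicts. Then $\Pi\setminus D$ contains no conflict, and $|\Pi_0\setminus D|\le n\le|\Pi\setminus D|$. Choose a set $X$ of exactly $n$ points with
$$\Pi_0\setminus D\subset X\subset\Pi\setminus D,$$
and place one player at each point of $X$. Fix $x\in X$ and put $X'=X\setminus\{x\}$.

\textbf{Fourth step: the payoff at $x$.} Let $a$ represent $x$ in $\NN(\supp\lambda)$. By \eqref{e:rep}, $C_a\setminus S_a\subset C_x$. So every $p\in X'$ has $k(a,p)\le k(x,p)+\mu(S_a)\le2b$. In other words, $X'\subset\Pi\setminus T_a$.

Let $z\notin S_a$ be a consumer counted by $F_a^-(\Pi\setminus T_a)$. Then $|z-a|+\sigma(z)\le r(z)$, and so $\dist(z,X')>|z-a|+\sigma(z)>|z-x|$. As (E2) does not occur, the player at $x$ earns at least $1-2\delta-b\ge1-4\delta$.

\textbf{Fifth step: deviations.} As (E4) does not occur, each ball $B_a$ with $a\in\NN(Z)$ contains at least $M/4$ points of $X$, and hence a point of $X'$. Since $r$ is $1$-Lipschitz, \eqref{e:rep} gives
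\begin{equation}\label{e:cover}
\dist(z,X')\le r(z)+\sigma(z)/2\qquad\text{for all }z\in Z .
\end{equation}
Let the player at $x$ move to $y\in\Omega$. He can only attract consumers in the set $G=\{z:|z-y|\le\dist(z,X')\}$. By \eqref{e:cover} and (P1) we have $\dist(\cdot,X')\le\varrho$. So $\mu(G\setminus Z)\le b$ by (P4).

If $G\cap Z$ is empty we are done. Otherwise $y\in Z^+$, and we let $a$ represent $y$ in $\NN(Z^+)$. For $z\in G\cap Z$, \eqref{e:cover} and \eqref{e:rep} give
$$|z-a|\le r(z)+\sigma(z),\qquad\dist(z,X')\ge|z-y|>|z-a|-\sigma(z).$$
So $z$ lies in $S_a$ or is counted by $F_a^+(X')$.

The set $X'$ contains every point of $\Pi_0\setminus T_a$ outside $D\cup\{x\}$. As (E1) and (E3) do not occur,
$$F_a^+(X')\le F_a^+(\Pi_0\setminus T_a)+\sum_{p\in(D\cup\{x\})\setminus T_a}k(a,p)\le1+3\delta+2b .$$
Therefore $\mu(G)\le1+3\delta+4b\le1+4\delta$.
\end{proof}

Theorem \ref{thm} follows from Propositions \ref{p:real} and \ref{p:pure}. Indeed $4\delta\le\epsilon_d/3$ and $1+\epsilon_d/3\le(1+\epsilon_d)(1-\epsilon_d/3)$. Finally $\epsilon_d\le0.9^d$ for large $d$, because $(3/4)^{3/8}<0.898$.

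\section{Annex}

The first lemma is standard in substance. Part (i) is a weak form of an inequality of \citet{wu}, and part (ii) is a weighted form of the bound of \citet{et} on disjoint events. The differentiation formula and the Mecke formula that we use can be found in \citet{lp}.

\begin{lemma}\label{l:tails}
Let $Y$ be a Poisson process with finite nonatomic intensity $\zeta$, and let $c,x>0$.
\begin{itemize}
\item[(i)] Let $F$ be a bounded measurable function of finite sets. Suppose that adding a point $p$ changes $F$ by at most $h(p)\le c$ in absolute value. Then each of the events $F(Y)-\mathbb EF(Y)\ge x$ and $F(Y)-\mathbb EF(Y)\le-x$ has probability at most $\exp\big(-x/c+c^{-2}\int h^2d\zeta\big)$.
\item[(ii)] Give each pair $P$ of points a weight $w(P)\in[0,c]$, and let $\bar w$ be the expected total weight of the pairs of $Y$. The probability that some family of disjoint pairs of $Y$ has total weight at least $x$ is at most $\exp((2\bar w-x)/c)$.
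\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Y_t$ be a Poisson process with intensity $t\zeta$. For a fixed finite set $S$ put $G_t(S)=\mathbb EF(S\cup Y_{1-t})/c$. Let $\partial_p=G_t(Y_t\cup\{p\})-G_t(Y_t)$, so that $|\partial_p|\le h(p)/c\le1$. Differentiating with respect to the intensities gives
$$\frac{d}{dt}\,\mathbb E\,e^{G_t(Y_t)}=\mathbb E\Big[e^{G_t(Y_t)}\int\big(e^{\partial_p}-1-\partial_p\big)\,d\zeta(p)\Big]\le\mathbb E\,e^{G_t(Y_t)}\cdot c^{-2}\int h^2d\zeta .$$
Integrate from $0$ to $1$ and apply Markov's inequality. The same argument applies to $-F$.

(ii) Let $\Xi=\sum_{\mathcal F}\prod_{P\in\mathcal F}(e^{w(P)/c}-1)$, where $\mathcal F$ runs over all families of disjoint pairs of $Y$, including the empty one. If some family has weight at least $x$, its subfamilies alone give $\Xi\ge e^{x/c}$. By the Mecke formula and $e^s-1\le2s$ on $[0,1]$, the families of $j$ pairs contribute at most $(2\bar w/c)^j/j!$ to $\mathbb E\,\Xi$. Markov's inequality concludes.
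\end{proof}

\begin{lemma}\label{l:far}
Under \textbf{(C2)}, property (P4) holds for all large $n$.
\end{lemma}

\begin{proof}
For an integer $i\ge d^2$, call $\{z:i\le-H_n(z)<i+1\}$ the $i$-th band. Let $G_i$ be the set of points $z\notin Z_n$ of this band with $|z-y|\le\varrho(z)$. By \eqref{e:gauss}, the density of $\mu_n$ on the band is at most $\psi\,e^{-i}\gamma^d$. We give two bounds on $\mu_n(G_i)$, both uniform in $y$. The constants $C$ depend only on $f$ and $d$.

The first bound holds for all $i$ at once when $n$ is large. Write $z\in G_i$ as $sz'$, with $s>1$ and $H_n(z')=-d^2$. For large $n$ we have $q(z')\ge1$. Also
$$i+1\ge H_n(z')-H_n(z)\ge(s-1)\,q(z').$$
Hence $s\le i+2$ and $|z-z'|\,\gamma(z')\le C(s-1)q(z')\le Ci$. Since $\ell_n(z')\gamma(z')\le C$ and $\gamma(z)=s\gamma(z')$, we get $\varrho(z)\gamma(z)\le Ci^2$.

On the band, $q+d\log\gamma$ varies by at most $1$. As $q$ and $\gamma^2$ are both comparable to $|z|^2$, the function $\gamma$ varies there by a factor at most $C$. Therefore
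$$\mu_n(G_i)\le C\,i^{2d}e^{-i}.$$

The second bound holds for each fixed $i$ when $n$ is large. Let $z$ be in the band, and let $z'$ be the point at distance $(i+2)/\gamma(z)$ from $z$ in the inward direction. By Lemma \ref{l:chart}, for large $n$ and uniformly in $z$, we have $H_n(z')\ge0$ and $\ell_n(z')\le1/\gamma(z)$. So
$$\varrho(z)\le(i+2+d)/\gamma(z)\le2i/\gamma(z).$$
On the band $\gamma\to\infty$ and $\psi\to1$ uniformly, so $\gamma=(1+o(1))\gamma(y)$ on $G_i$. The unit ball of $\R^d$ has volume at most $1$, and so
$$\mu_n(G_i)\le2\,(2i)^de^{-i}.$$

Choose $i_0$ so that the first bounds sum to at most $e^{-d}$ over $i>i_0$. The second bounds sum to at most $e^{-d}$ over $d^2\le i\le i_0$. For large $n$ the total is at most $2e^{-d}\le b$.
\end{proof}

\end{document}
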